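# The 4/3 Price of Using Additional Knowledge Entry by Entry in Learning Multiple Related Sparse Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether prior knowledge about sparse Gaussian graphical models (sGGMs) can be fully exploited one matrix entry at a time. The JEEK estimator of Wang, Sekhon and Qi encodes knowledge about $K$ related graphs as $K+1$ weight matrices and applies one entry-wise solver to all of them. We attach two combinatorial numbers, $\Psi(W)$ and $\Phi(W)$, to every weight matrix $W$. With $n$ samples per task, the minimax squared spectral-norm error is, up to logarithms, $\Psi(W_S)/(nK)+\max_i\Psi(W_I^{(i)})/n$, capped at one. A polynomial-time Peeling Estimator with External Knowledge (PEEK) attains this rate once $n$ exceeds a polynomial in the degree and the logarithm of the problem size. For one walk-summable model, a variant attains it at every $n$. The best entry-wise estimator, given an ideal unbiased input, has the same rate with $\Phi$ in place of $\Psi$. We show that $\Psi\le\Phi\le\Psi^{4/3}$. The first inequality is an equality for group knowledge and homogeneous distance knowledge. The second is attained by JEEK's own hub design.

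## 1 Introduction

Scientists who estimate a network usually know something about it beforehand. Nearby brain regions connect more readily than distant ones, genes in one pathway tend to interact, and certain regulators are known hubs. The estimated precision matrix is then used for tasks such as discriminant analysis, whose accuracy is controlled by the spectral norm of the estimation error.

Earlier studies relevant to this situation form three groups. (1) Without knowledge, the minimax squared spectral error for graphs of degree $d$ is of order $d^2\log p/n$ (Cai & Zhou, 2012; Cai et al., 2016). (2) When the possible nonzero positions form a known mask or band, the error is roughly linear in the number of positions per row (Levina & Vershynin, 2012; Chen et al., 2012; Hu & Negahban, 2017). (3) Weighted estimators accept general knowledge (Bu & Lederer, 2017; Singh et al., 2017). JEEK (Wang et al., 2018) is the most flexible of these. Its premise is that one entry-wise solver can serve distances, groups and hubs alike, with no need for knowledge-specific optimization.

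To our knowledge, the statistical cost of this premise has not been examined. Doing so requires the optimal error for an arbitrary weight matrix, which none of these studies provides. This paper makes the following contributions:

- **A rate for every weight matrix:** We determine the minimax spectral error, up to logarithms, from the cores of the graphs of low-weight pairs. (Section 4)
- **An estimator that attains it:** PEEK alternates between discarding whole candidate lists and keeping uncongested columns. (Section 3)
- **The cost of working entry-wise:** We determine the best error of entry-wise rules. They raise the complexity of the knowledge to a power of at most $4/3$. (Section 4)
- **Case studies:** Nothing is lost for groups or homogeneous distances. For hubs the exponent $4/3$ is attained. (Section 6)

Proofs are in the appendix, whose section numbers start with "S:".

*Notations:* $\|A\|$ is the spectral norm, $|A|$ is the entry-wise absolute value, and $\|A\|_+=\|\,|A|\,\|$. Inequalities between matrices are entry-wise, and $\circ$ is the Hadamard product. A *mask* is a symmetric subset of $[p]^2$. Masks and graphs are identified with their 0/1 matrices, and $\deg M$ is the largest row sum of $M$. We put $\ell=\lceil\log_2(4npK)\rceil$. The positive constants $c,C$ depend only on a fixed, known $\kappa\ge2$.

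## 2 Background

**Multiple sGGMs:** Task $i\in[K]$ supplies $n$ independent samples from $N(0,\Sigma^{(i)})$, and the tasks are independent. Its precision matrix is $\Omega^{(i)}=\Omega_S+\Omega_I^{(i)}$, the sum of a symmetric shared part and a symmetric individual part. The graph of a matrix is its off-diagonal support.

**JEEK:** JEEK computes a proxy $[T_v(\hat\Sigma^{(i)})]^{-1}$ for each task, where $T_v$ soft-thresholds the off-diagonal sample covariances and adds $v$ to the diagonal. Let $c_1,\dots,c_K$ be the proxy entries at one position. JEEK minimizes $\sum_iw_i|a_i|+Kw_s|b|$ subject to $|a_i+b-c_i|\le\lambda\min(w_i,w_s)$, and returns $a_i+b$. The weights are the corresponding entries of $W_I^{(i)}$ and $W_S$.

**Entry-wise estimators:** We separate the entry-wise design from the defects of any particular proxy. *Ideal proxies* are independent symmetric matrices $Y^{(i)}$ with independent entries
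$$Y^{(i)}_{jk}\sim N(\Omega^{(i)}_{jk},1/n),\qquad j\le k .$$
The variance $1/n$ is the inverse Fisher information of an edge at $\Omega=I$. An estimator is *entry-wise* if
$$\hat\Omega^{(i)}_{jk}=f^{(i)}_{jk}\big(Y^{(1)}_{jk},\dots,Y^{(K)}_{jk}\big).$$
The measurable functions $f^{(i)}_{jk}$ are arbitrary and may depend on all the weights. This covers JEEK's solver under every reweighting and tuning.

## 3 Proposed Method: PEEK

### 3.1 Knowledge as a Budget

A weight matrix $W$ is symmetric, with off-diagonal entries in $(0,\infty]$. A graph $G$ is *$W$-admissible* if
$$\sum_{k:\{j,k\}\in G}W_{jk}\le1\qquad\text{for every node }j .$$
This is a row-wise form of weighted sparsity (Rauhut & Ward, 2016). Constant weights $1/d$ give the graphs of degree at most $d$, and an infinite weight forbids an edge.

Let $\mathcal P$ be the class of models satisfying the following:

- The graph of $\Omega_S$ is $W_S$-admissible.
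- The graph of each $\Omega_I^{(i)}$ is $W_I^{(i)}$-admissible.
- Each $\Omega^{(i)}$ has eigenvalues in $[1/\kappa,\kappa]$.

The *risk* of an estimator is $\sup_{\mathcal P}\max_i\mathbb E\|\hat\Omega^{(i)}-\Omega^{(i)}\|^2$. The integer $D\ge1$ denotes a bound on the degrees of all admissible graphs.

### 3.2 Two Complexities of a Weight Matrix

For an integer $d\ge1$, let $H_d$ be the graph of pairs with $W_{jk}\le1/d$. For integers $a,b\ge1$, an *$(a,b)$-core* is a pair of nonempty, possibly overlapping node sets $J,R$ such that each node of $J$ has at least $a$ neighbors in $R$, and each node of $R$ has at least $b$ neighbors in $J$. Define
$$\Psi(W)=\max\,\min\{b,\ d\sqrt a,\ d^2\},\qquad \Phi(W)=\max\,\min\{b,\ da,\ d^2\}.\tag{1}$$
Both maxima run over all $(d,a,b)$ for which $H_d$ has an $(a,b)$-core. They equal $1$ if there is no such triple.

The intuition is as follows. Estimating all $b$ candidate edges of a node costs variance $b/n$. A node with $a$ candidates can hide $\sqrt a$ edges of size $n^{-1/2}$ from every test, and it can hide all $a$ from an entry-wise rule. If the opposite endpoints have degree $d$, the hidden matrix has squared norm $d\sqrt a/n$ in the first case and $da/n$ in the second.

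**Lemma 1.** *Let $t>\Psi(W)$ be an integer and let $d^2>t$. In polynomial time one can find a graph $F_d$ with $\deg F_d<t$ and lists $O_j\subset[p]$ with $|O_j|\le t^2/d^2$, such that every edge $\{j,k\}$ of $H_d\setminus F_d$ has $k\in O_j$ or $j\in O_k$. If $t>\Phi(W)$, the same holds with $|O_j|\le t/d$.*

We call the powers of two $d\le p$ *levels*.

### 3.3 Screening by Peeling

A random matrix $Y$ is a *$\nu$-view* of a fixed matrix $A$ if:

- $\operatorname{Var}\langle U,Y\rangle\le\nu^2\|U\|_F^2$ for every matrix $U$, and
- every row and column of $\mathbb EY-A$ has Euclidean norm at most $\nu$.

Transposing, or setting a fixed set of entries to zero, preserves this relation.

Let $\mathcal W$ be a pair of weight matrices. A graph is *$\mathcal W$-admissible* if it is contained in the union of one admissible graph for each of them. Below, $t$ is an integer exceeding $\Psi(W)$ for both $W\in\mathcal W$, and every median is taken over $C\ell$ independent repetitions.

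**Algorithm 1: Screen$(Y,\epsilon,\sigma)$.** Put $\Lambda=8\epsilon^2/\sigma^2$.

1. Put $\{j,k\}$ in the mask $M'$ if the median of $Y_{jk}$ or of $Y_{kj}$ exceeds $\sigma$ in absolute value.
2. For each $W\in\mathcal W$ and each level with $d^2>t$, apply Lemma 1. Add $F_d$ to $M'$, and delete the pairs found in step 1 from the lists.
3. For each such system of lists, run the following once with $Y$ and once with $Y^\top$. Start with $R=[p]$ and all rows alive, and repeat $\ell$ times, using fresh copies in each round.
   - (a) For each alive $j$, take the median of $\sum_{k\in O_j\cap R}Y_{jk}Y'_{jk}$, where $Y'$ is an independent copy of $Y$. If it is at most $2\sigma^2t/d$, row $j$ dies.
   - (b) For each $k\in R$ that lies in at most $\Lambda$ lists of alive rows, add those pairs to $M'$ and remove $k$ from $R$.
4. Return $M'$.

**Algorithm 2: Grow$(Y,\nu,\eta)$.** Put $\beta_*=\max(4\eta,\,448\ell\nu\sqrt t)$. Start with $M$ equal to the diagonal and $\beta=2\kappa\sqrt p$. While $\beta\ge\beta_*$, add
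$$\mathrm{Screen}\big(M^c\circ Y,\ 2\beta,\ \beta/(56\ell\sqrt t)\big)$$
to $M$ and halve $\beta$. Return $M$.

### 3.4 The Full Estimator

We describe the estimate for task 1. The other tasks are treated in the same way. Only tasks $1,\dots,K'$ are used, where $K'=\min(K,D^2)$. Put $t_I=\lfloor\max_i\Psi(W_I^{(i)})\rfloor+1$.

**Algorithm 3: PEEK.**

1. From half of each task's data, compute the pilot $P_i$ of Lemma 5. Split the rest into $C\ell^3$ batches of size $n_0$. A fresh batch with second-moment matrix $\hat\Sigma$ yields one copy of $Y^{(i)}=2P_i-P_i\hat\Sigma P_i$. Put $\nu=6\kappa^3/\sqrt{n_0}$.
2. Set $M_1=\emptyset$. For $i\ge2$, set $M_i=\mathrm{Grow}(Y^{(i)}-Y^{(1)},2\nu,0)$, with $\mathcal W=\{W_I^{(i)},W_I^{(1)}\}$ and $t=t_I$.
3. Let $M_0$ contain the positions lying in more than $K'/2$ of the masks $M_i$. At any other position, let $w^{(i)}_{jk}$ be the uniform probability weights on $\{i:(j,k)\notin M_i\}$. Put $w^{(i)}=0$ on $M_0$, and $\bar Y=\sum_iw^{(i)}\circ Y^{(i)}$.
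4. Put $\beta_I=896\ell\nu\sqrt{t_I}$. Set $M=\mathrm{Grow}(\bar Y,2\nu/\sqrt{K'},2\beta_I)$, with $\mathcal W=\{W_S,W_I^{(1)}\}$ and $t=t_I+\lfloor\Psi(W_S)\rfloor$.
5. Using fresh batches, return $M_0\circ Y^{(1)}+M\circ\bar Y$. If its norm exceeds $2\kappa$, return $I$ instead.

## 4 Theoretical Analysis

**Minimax rate:** Define
$$r_\Psi=\min\Big\{1,\ \frac{\Psi(W_S)}{nK}+\max_i\frac{\Psi(W_I^{(i)})}{n}\Big\},$$
and define $r_\Phi$ in the same way with $\Phi$.

**Theorem 1.** *For all $n,p,K$ and all weight matrices, every estimator has risk at least $c\ell^{-4}r_\Psi$. If $n\ge CD^5\ell^3$, then PEEK has risk at most $C\ell^9r_\Psi$.*

*Proof.* See Sections S:2 and S:4. ∎

**All sample sizes:** For one task, the condition on $n$ can be replaced by a condition on the model.

**(Dom):** There is a nonnegative matrix $\Gamma$ with $\|\Gamma\|\le\kappa$ such that $|\Sigma|\le\Gamma$ and $|(\Sigma_{VV})^{-1}|\le\Gamma_{VV}$ for every $V\subset[p]$.

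The matrix $\Gamma$ need not be known. Two standard families satisfy (Dom).

- Suppose $\Omega=I-A$ with $\|A\|_+\le1-1/\kappa$, a walk-summable model (Malioutov et al., 2006). Take $\Gamma=(I-|A|)^{-1}$. The Neumann series gives $|\Sigma|\le\Gamma$. The Schur complement formula bounds $|(\Sigma_{VV})^{-1}|$ by the $V\times V$ block of $I+|A|+|A|\Gamma|A|=\Gamma$.
- Suppose $\Sigma=\operatorname{diag}(\Sigma)-A$ has bounded diagonal and is diagonally dominant with a constant margin, as in JEEK's Condition-2. By the Neumann series, $\Gamma=|\Sigma|+(\operatorname{diag}(\Sigma)-|A|)^{-1}$ works for a suitable $\kappa$.

**Theorem 2.** *Let $K=1$ and restrict $\mathcal P$ by (Dom). For all $n,p$ and all weights, every estimator has risk at least $c\ell^{-4}r_\Psi$, and a polynomial-time estimator has risk at most $C\ell^{11}r_\Psi$.*

*Proof.* See Sections S:3 and S:4. ∎

Thus $\Psi$ is the sample complexity up to logarithms. This includes the range $n\ll D^2$, where estimation without knowledge is impossible in high dimensions.

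**Entry-wise rate:**

**Theorem 3.** *Given ideal proxies, for all $n,p,K$ and all weights, the smallest risk of an entry-wise estimator lies between $c\ell^{-4}r_\Phi$ and $C\ell^3r_\Phi$. The lower bound persists if every task satisfies (Dom). From the same proxies, PEEK has risk at most $C\ell^9r_\Psi$.*

*Proof.* See Section S:5. ∎

**Corollary 1.** *Every weight matrix satisfies $\Psi(W)\le\Phi(W)\le\Psi(W)^{4/3}$. Each inequality is an equality for weight matrices with arbitrarily large $\Psi$.*

*Proof.* The first inequality is immediate. For the second, $\min\{b,da,d^2\}$ is at most each of $b^{4/3}$, $(d^2)^{4/3}$ and
$$(da)^{2/3}(d^2)^{1/3}=(d\sqrt a)^{4/3}.$$
Section 6 gives the cases of equality. ∎

## 5 Connecting to Relevant Studies

Table 1 lists $n$ times the squared spectral error for one task, ignoring logarithms. In the first two rows $p>d^2$.

| Knowledge | Optimal | Entry-wise | Closest earlier work |
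|---|---|---|---|
| None, degree $d$ | $d^2$ | $d^2$ | Cai et al. (2016) |
| Known graph of degree $d$ | $d$ | $d$ | Masks and bands |
| Every edge meets one of $h\le d$ known hubs, degree $d$, $p\ge h+d^2$ | $d\sqrt h$ | $dh$ | None known to us |
| Arbitrary $W$ | $\Psi(W)$ | $\Phi(W)$ | None known to us |

*Table 1. The value of knowledge.*

**JEEK and Trans-Glasso:** Wang et al. (2018) study Frobenius and entry-wise norms. We use their model and weight designs, but not their error bounds. In particular, the pooled sample size $nK$ applies only to the shared part. Zhao et al. (2024) obtain such a shared-plus-individual rate in Frobenius norm, without knowledge.

**Spectral-norm theory:** Cai & Zhou (2012) and Cai et al. (2016) obtain sharp logarithmic factors without knowledge, which we do not. Our lower bound follows their idea of combining Assouad's method across rows with a mixture within each row. We carry it out inside an arbitrary irregular graph. El Karoui (2008) controls thresholding error through the norm of an adjacency matrix, as our upper bound for $\Phi$ does.

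**Hubs and patterns:** Li et al. (2017) lower the penalty on known hubs. Musco & Ramesh (2026) show that the degeneracy of a known sparsity pattern governs matrix approximation from matrix-vector products. In our statistical problem the pattern only contains the support, and unbalanced cores matter.

**Borrowed techniques:** Testing the energy of a list is block thresholding (Cai, 1999). Cai (2008) shows that separable rules lose a logarithmic factor in adaptive function estimation. Our peeling resembles the graph decomposition of Le et al. (2017). The matrices $Y^{(i)}$ are debiased estimators in the sense of Janková & van de Geer (2015). Kelner et al. (2020) grow neighborhoods greedily in walk-summable models. Lemma 8 is a regularization argument in the spirit of Erdős & Simonovits (1970).

## 6 Case Studies

We report no experiments. Instead we evaluate (1) on the weight designs proposed for JEEK.

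### 6.1 Case Study I: Groups and Distances

Suppose every connected component of every $H_d$ is regular, and let $L_d=\deg H_d$. Every core has $a,b\le L_d$, and a component of largest degree is an $(L_d,L_d)$-core. Since $d\sqrt{L_d}$ lies between $L_d$ and $d^2$,
$$\Psi=\Phi=\max\big\{1,\ \max_d\min(L_d,d^2)\big\}.$$
This covers disjoint groups with a reduced within-group weight, and distance weights on a torus.

For example, take $W_{jk}=\operatorname{dist}(j,k)^g/s$ on a large three-dimensional discrete torus, with $g>0$ fixed. Then $L_d\asymp(s/d)^{3/g}$ for $d\le s$, so $\Psi=\Phi\asymp s^{6/(2g+3)}$. Ignoring the knowledge would give $D^2\asymp s^{6/(g+3)}$.

### 6.2 Case Study II: Known Hubs

Give weight $1/D$ to pairs meeting one of $h$ known hubs, and weight $1/s$ to all other pairs, for integers $s\le D$. Placed in $W_S$, this is JEEK's co-hub design with $\gamma=D/s$. If $p\ge h+D^2$, then
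$$\Psi=\max\{s^2,\ D\min(\sqrt h,D)\},\qquad\Phi=\max\{s^2,\ D\min(h,D)\}.\tag{2}$$

Indeed, $H_d$ is complete for $d\le s$, which contributes $s^2$. For $s<d\le D$, the non-hubs and the hubs form an $(h,p-h)$-core. A core with $a>h$ has only hubs in $J$. It therefore has $b\le h$ and contributes at most $\min(h,d^2)\le d\sqrt h$.

For $h=D$ and $s\le D^{3/4}$, (2) gives
$$\Psi=D^{3/2},\qquad\Phi=D^2=\Psi^{4/3}.$$
Here $D^2$ is also the complexity with no knowledge at all. Entry-wise rules gain at most logarithmic factors from knowing the hubs, while PEEK gains a factor of $\sqrt D$, up to logarithms.

JEEK with its actual proxy does no better. Let $A$ be the complete bipartite graph between the hubs and $D$ other nodes. Give every task $\Omega=I-\theta A$, with $\theta=\frac14\min(n^{-1/2},1/D)$. All off-diagonal covariances are at most $2\theta$. Suppose $n\ge\ell$ and $v\ge C\sqrt{\ell/n}$, the order prescribed by JEEK's invertibility theorem. Then with high probability all proxies are diagonal, and so is the output. Its squared error is at least $\theta^2D^2=\min(1,D^2/n)/16$.

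## 7 Conclusions

The value of a weight matrix for spectral-norm estimation is determined by its cores. Entry-wise estimation is nearly optimal when the knowledge is homogeneous, and it can pay the exponent $4/3$ when the knowledge concerns hubs.

We have not determined the logarithmic factors, and our estimators take the scale of the weights as known. For real samples with $n<CD^5\ell^3$, our upper bound covers only one task under (Dom).

---

# Appendix

## S:1 More about Method

### S:1.1 Basic Tools

If every row of $Z$ has squared norm at most $x$ and every column has at most $s$ nonzero entries, then
$$\|Z\|_+^2\le sx.\tag{3}$$
To see this, sum $(|Z|y)_j^2\le x\sum_{k:Z_{jk}\ne0}y_k^2$ over $j$.

Put $H_d^\circ=H_d\setminus H_{2d}$, except that $H_d^\circ=H_d$ at the largest level. There are at most $\ell$ levels. An admissible graph is covered by the graphs $H_d^\circ$, and it has degree at most $2d$ inside $H_d^\circ$.

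For a batch of size $n_0$, the variance formula for Gaussian quadratic forms gives
$$\operatorname{Var}\langle U,\hat\Sigma\rangle\le2\kappa^2\|U\|_F^2/n_0.\tag{4}$$

We use Theorem I of Tropp (2015). For a sum $Z=\sum_sZ_s$ of independent centered $p\times p$ matrices,
$$(\mathbb E\|Z\|^2)^{1/2}\le\sqrt{C_p\,v}+C_p\,(\mathbb E\max_s\|Z_s\|^2)^{1/2},$$
where $v=\max(\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|)$ and $C_p=4(1+2\lceil\log2p\rceil)$.

**Lemma 2.** *Let $M$ be a mask with $\deg M\le m$.*

*(i) Let $Z$ be a sum of $N\le nK$ independent matrices supported on $M$. Suppose each entry of each summand has the form $(gg'-\mathbb Egg')/N$, where $g,g'$ are centered, jointly Gaussian, and their standard deviations have product at most $u$. Suppose also that $\operatorname{Var}\langle U,Z\rangle\le u^2\|U\|_F^2/N$ for all $U$. Then*
$$(\mathbb E\|Z\|^2)^{1/2}\le Cu\big(\sqrt{m\ell/N}+m\ell^2/N\big).$$

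*(ii) If $Z$ is symmetric, supported on $M$, and has independent centered Gaussian entries of variance at most $u^2$ on and above the diagonal, then $\mathbb E\|Z\|^2\le Cu^2(m\ell+\ell^3)$.*

*Proof.* In (i), every unit vector $y$ satisfies
$$\mathbb E\|Zy\|^2\le\frac{u^2}N\sum_j\sum_{k:(j,k)\in M}y_k^2\le \frac{u^2m}N,$$
and the same holds for $Z^\top$. So $v\le u^2m/N$. The norm of a summand is at most $m$ times its largest absolute entry. The entries are sub-exponential, so $(\mathbb E\max_s\|Z_s\|^2)^{1/2}\le Cum\ell/N$.

In (ii), use one summand per unordered pair. Then $v\le u^2m$ and $\mathbb E\max_s\|Z_s\|^2\le Cu^2\ell$. ∎

### S:1.2 Proof of Lemma 1

Let $a=\lceil t^2/d^2\rceil$, or $a=\lceil t/d\rceil$ for the second claim. By (1), $H_d$ has no $(a,t)$-core.

Start with $J=R=[p]$. Repeatedly remove from $J$ a node with fewer than $a$ neighbors in $R$, or remove from $R$ a node with fewer than $t$ neighbors in $J$. This can continue until one set is empty. Charge each ordered edge $(j,k)$ to whichever of $j\in J$ and $k\in R$ leaves first.

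Put $k$ in $O_j$ when $(j,k)$ is charged to its first coordinate. Then $|O_j|\le a-1$. Let $F_d$ consist of the edges for which both orderings are charged to their second coordinates. Then $\deg F_d<t$. ∎

### S:1.3 Guarantees for Screen and Grow

**Lemma 3.** *Let $Y$ be a $\nu$-view of $A$, with $\|A\|_+\le\epsilon$ and $\sigma\ge8\nu$. Screen uses $C\ell^2$ copies of $Y$. With probability at least $1-2^{-10\ell}$, it returns $M'$ such that, for every $\mathcal W$-admissible $G$,*
$$\deg M'\le6\ell(t+\Lambda),\qquad\|(G\setminus M')\circ A\|_+\le14\ell\sigma\sqrt t .$$

*Proof.* All runs of step 3 can share the same copies within a round, which gives the count. If a statistic lies in an interval with probability at least $3/4$, its median leaves that interval with probability at most $2^{-20\ell}$, once the number of repetitions is a large enough multiple of $\ell$. We apply this conditionally on earlier rounds and take a union bound over all medians.

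*Step 1.* By Chebyshev's inequality, $|Y_{jk}-A_{jk}|\le3\nu\le\sigma/2$ with probability at least $3/4$. Hence a selected pair has $|A_{jk}|>\sigma/2$ or $|A_{kj}|>\sigma/2$. Rows and columns of $A$ have norm at most $\epsilon$, so the selected pairs have degree at most $\Lambda$. All other entries of $A$ are at most $3\sigma/2$ in absolute value.

*The tests.* Fix one run of step 3, say with $Y$. Put $\alpha=t^2/d^2<t$ and $\tau=\sigma^2\sqrt\alpha$. We may assume $\alpha\ge1$, since otherwise the lists are empty. The statistic of row $j$ has mean $x_j=\sum_{k\in O_j\cap R}(\mathbb EY_{jk})^2$. Its variance is at most
$$2\nu^2x_j+\nu^4\alpha\le(\nu/\sigma)^2(x_j+\tau)^2 .$$
So its median is within $(x_j+\tau)/2$ of $x_j$. Therefore a surviving row has $x_j>\tau$, and a dying row has $x_j\le5\tau$. The row bias has norm at most $\nu\le\sqrt\tau/8$, and so
$$\sum_{k\in O_j\cap R}A_{jk}^2\ge\tfrac34\tau\ \text{ if $j$ survives},\qquad\sum_{k\in O_j\cap R}A_{jk}^2\le6\tau\ \text{ if $j$ dies}.\tag{5}$$

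*Termination.* By (5) and the entry bound, a surviving row has $\sum_{k\in R}|A_{jk}|\ge\sigma\sqrt\alpha/2$. Since $\|\,|A|\mathbf 1_R\|^2\le\epsilon^2|R|$, at most $4\epsilon^2|R|/(\sigma^2\alpha)$ rows survive. Their lists contain at most $\Lambda|R|/2$ pairs in total. Thus step (b) removes at least half of $R$, and $R$ is empty after $\ell$ rounds.

Each run adds degree at most $\alpha+\Lambda$. Together with step 1 and the graphs $F_d$, this gives the degree bound.

*The remainder.* Let $G$ be admissible for one $W\in\mathcal W$. If a listed pair $(j,k)$ is never added, then row $j$ died while $k$ was still in $R$. By (3) and (5), the entries of $A$ on such pairs in $G\cap H_d^\circ$ have $\|\cdot\|_+$ at most $\sqrt{2d\cdot6\tau}=\sigma\sqrt{12t}$. The run with $Y^\top$ handles the transposed positions. So this level contributes at most $7\sigma\sqrt t$.

A level with $d^2\le t$ contributes at most $2d\cdot3\sigma/2\le3\sigma\sqrt t$. Summing over the levels and the two weight matrices completes the proof. ∎

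**Lemma 4.** *Let $Y$ be a $\nu$-view of $A+E$, where $A$ is symmetric with a $\mathcal W$-admissible graph, $\|A\|_F\le2\kappa\sqrt p$, $\|E\|_+\le\eta$ and $\nu\ge(nK)^{-1/2}$. Grow uses $C\ell^3$ copies of $Y$. With probability at least $1-C\ell2^{-10\ell}$,*
$$\deg M\le C\ell^4t,\qquad\|M^c\circ A\|_+\le\beta_* .$$

*Proof.* We show that $\|M^c\circ A\|_+\le\beta$ throughout. This holds initially. While $\beta\ge\beta_*$, we have $\|M^c\circ(A+E)\|_+\le2\beta$ and $\sigma\ge8\nu$. By Lemma 3, the enlarged mask leaves a remainder of at most $\beta/4+\eta\le\beta/2$.

There are at most $C\ell$ iterations. Each has $\Lambda\le C\ell^2t$ and so adds degree at most $C\ell^3t$. ∎

## S:2 Upper Bound in Theorem 1

**Lemma 5.** *If $n\ge CD^2\ell$, half of one task's data give a symmetric matrix $P$ such that, with probability at least $1-2^{-10\ell}$,*
$$\max_j\|(P-\Omega)e_j\|_2\le C\sqrt{D\ell/n},\qquad\|P-\Omega\|\le CD\sqrt{\ell/n}.$$

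*Proof.* Let $\lambda=C\sqrt{\ell/n}$. By Bernstein's inequality, with the stated probability all entries of $\hat\Sigma-\Sigma$ and $\hat\Sigma\Omega-I$ are at most $\lambda$ in absolute value.

Following Cai et al. (2011), let $\hat\omega_j$ minimize $\|\omega\|_1$ subject to $\|\hat\Sigma\omega-e_j\|_\infty\le\lambda$. The vector $\Omega e_j$ is feasible and has at most $3D$ nonzero entries. So $\delta=\hat\omega_j-\Omega e_j$ satisfies $\|\delta\|_1\le2\sqrt{3D}\|\delta\|_2$, and
$$\|\delta\|_2^2/\kappa\le\delta^\top\Sigma\delta\le2\lambda\|\delta\|_1+\lambda\|\delta\|_1^2 .$$
Since $12D\lambda\le1/(2\kappa)$, we get $\|\delta\|_2\le C\sqrt D\lambda$ and $\|\delta\|_1\le CD\lambda$.

Let $P$ be any symmetric matrix whose columns are within twice these distances of the vectors $\hat\omega_j$, and take $P=I$ if there is none. This is a convex problem, and $\Omega$ is strictly feasible on the above event. Finally, the spectral norm of a symmetric matrix is at most its largest column $\ell_1$ norm. ∎

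*Views.* Condition on successful pilots, so that $\|P_i\|\le2\kappa$. With $\Delta_i=P_i-\Omega^{(i)}$,
$$\mathbb EY^{(i)}=\Omega^{(i)}-\Delta_i\Sigma^{(i)}\Delta_i .$$
The rows and columns of the last term have norm at most $CD^{3/2}\ell/n$. This is at most $(nK')^{-1/2}$, because $K'\le D^2$ and $n\ge CD^5\ell^3$. Together with (4), this shows that $Y^{(i)}$ is a $\nu$-view of $\Omega^{(i)}$.

*Individual masks.* The shared part cancels in $\Omega^{(i)}-\Omega^{(1)}$. So Lemma 4 gives
$$\deg M_i\le C\ell^4t_I,\qquad\|M_i^c\circ(\Omega^{(i)}-\Omega^{(1)})\|_+\le\beta_I .$$
By counting, $\deg M_0\le2\max_i\deg M_i$, and $0\le w^{(i)}\le2/K'$.

*Pooling.* Put
$$A=M_0^c\circ\Omega^{(1)},\qquad E=\sum_iw^{(i)}\circ(\Omega^{(i)}-\Omega^{(1)}).$$
Then $\|E\|_+\le2\beta_I$. Independence of the tasks gives $\operatorname{Var}\langle U,\bar Y\rangle\le2\nu^2\|U\|_F^2/K'$. The rows and columns of $\mathbb E\bar Y-A-E$ have norm at most $2(nK')^{-1/2}$. Hence $\bar Y$ is a $2\nu/\sqrt{K'}$-view of $A+E$.

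Let $x=t_I/n+t/(nK')$, with $t$ as in step 4. Lemma 4 gives $\deg M\le C\ell^4t$ and $\|M^c\circ A\|_+^2\le C\ell^5x$.

*Final error.* Before truncation, the error is
$$M_0\circ(Y^{(1)}-\Omega^{(1)})+M\circ(\bar Y-A-E)+M\circ E-M^c\circ A .$$
The last two terms have squared norm at most $C\ell^5x$. By (3), the means of the first two have squared norm at most $C\ell^7x$. Lemma 2(i), with $u=C$ and $N=n_0$ or $N=K'n_0$, bounds the expected squared norms of their centered parts by $C(\ell^8x+\ell^{18}x^2)$.

Truncation never increases the error, and it caps the error at $3\kappa$. The failure events therefore contribute at most $C/n$. Considering the cases $\ell^9x\le1$ and $\ell^9x>1$ separately, the risk is at most $C\ell^9\min(1,x)$.

It remains to compare $x$ with $r_\Psi$. An $(a,b)$-core of $H_d$ contains an admissible star with $\min(b,d)$ edges, so $\Psi(W_S)\le D^2$. Hence
$$\frac{\Psi(W_S)}{nK'}\le\frac{\Psi(W_S)}{nK}+\frac1n,$$
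and $\min(1,x)\le Cr_\Psi$. ∎

## S:3 Upper Bound in Theorem 2

When $n\ll D^2$, Lemma 5 supplies no useful pilot. We screen regression residuals instead. Let $G$ be the graph of $\Omega$, let $\mathcal W=\{W_S,W_I^{(1)}\}$, and let $t=\lfloor\max_{W\in\mathcal W}\Psi(W)\rfloor+1$.

For a mask $M$ containing the diagonal, define $\bar P$ as follows. If $V$ is column $j$ of $M$, then column $j$ of $\bar P$ is $(\Sigma_{VV})^{-1}e_j$, padded with zeros. Thus $|\bar P|\le\Gamma$. Put
$$B=M^c\circ\Omega,\qquad A=I-\Sigma\bar P=\Sigma(\Omega-\bar P).$$
Note that $M\circ A=0$.

**Lemma 6.** *We have $\|\Omega-\bar P\|_+\le2\kappa^2\|B\|_+$ and $\|A\|_+\le2\kappa^3\|B\|_+$. If $M'\supset M$ and $B'=M'^c\circ\Omega$, then*
$$|B'|\le\Gamma\,|(G\setminus M')\circ A|+\Gamma^2(|B|-|B'|).\tag{6}$$

*Proof.* Let $\delta$ be column $j$ of $\Omega-\bar P$, and let $a=\Sigma\delta$. For any $V$, let $g$ be $\delta$ with its coordinates in $V$ set to zero. Then
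$$\delta_V=(\Sigma_{VV})^{-1}\big(a_V-(\Sigma g)_V\big).$$

First take $V$ to be column $j$ of $M$. Then $a_V=0$ and $g=Be_j$, so $|\Omega-\bar P|\le(I+\Gamma^2)|B|$. This proves the two norm bounds.

Next enlarge $V$ by the support of $B'e_j$. Now $g=(B-B')e_j$, the vector $a_V$ is supported on the added coordinates, and $\delta$ agrees with $B'e_j$ on them. This proves (6). ∎

**Lemma 7.** *Suppose $\deg M\le m$ and $m\ell^3\le cn_0$. From $C\ell$ batches of size $n_0\le n$ one can compute a matrix $P$ with $\mathbb E\|P-\bar P\|^2\le Cm\ell/n_0$, and a $\nu$-view of $A$ with $\nu=C/\sqrt{n_0}$.*

*Proof.* Using a fresh batch at each step, set
$$P_0=0,\qquad P_{r+1}=P_r+\kappa^{-1}M\circ(I-\hat\Sigma_rP_r).$$
On matrices supported on $M$, define $\mathcal TU=U-\kappa^{-1}M\circ(\Sigma U)$. This map acts on each column as $I-\Sigma_{VV}/\kappa$, a symmetric matrix of norm at most $q=1-\kappa^{-2}$. We have
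$$P_r-\bar P=-\mathcal T^r\bar P-\kappa^{-1}\sum_{s<r}\mathcal T^{r-1-s}\big(M\circ((\hat\Sigma_s-\Sigma)P_s)\big).\tag{7}$$

By (4), given the past, the $s$th term of the sum satisfies Lemma 2(i) with $u=2\kappa q^{r-1-s}\|P_s\|$. So $x_r=(\mathbb E\|P_r-\bar P\|^2)^{1/2}$ obeys
$$x_r\le\kappa\sqrt p\,q^r+\zeta\sum_{s<r}q^{r-1-s}(\kappa+x_s),\qquad\zeta=C\sqrt{m\ell/n_0}\le\frac{1-q}2 .$$
The right side $y_r$ satisfies $y_{r+1}\le\bar qy_r+\zeta\kappa$, where $\bar q=(1+q)/2$. Hence $x_r\le\kappa\sqrt p\,\bar q^{\,r}+C\zeta$. Take $r=\lceil C\ell\rceil$ and $P=P_r$. This proves the first claim.

The terms of the sum in (7) are martingale differences. Therefore
$$\operatorname{Var}\langle U,P\rangle\le\frac{C\|U\|_F^2}{n_0}\sum_{s<r}q^{2(r-1-s)}(1+p\bar q^{\,2s})\le\frac{C\|U\|_F^2}{n_0}.$$
Let $Y=I-\hat\Sigma_rP$. The law of total variance and (4) give the same variance bound for $Y$. Finally, $\mathbb EY-A=\Sigma\mathcal T^r\bar P$ has Frobenius norm at most $1/n$. ∎

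*The estimator.* If $n<C\ell^{11}t$, return $I$, whose risk is at most $\kappa^2$. Otherwise split the data into $C\ell^4$ batches. Start with $M$ equal to the diagonal and $\beta=\kappa$. While $\sigma=\beta/(56\kappa\ell\sqrt t)$ is at least $8\nu$, perform the following stage.

1. Repeat $T=\lceil4\kappa^2\rceil$ times: add $\mathrm{Screen}(Y,2\kappa^3\beta,\sigma)$ to $M$, where $Y$ is the view of Lemma 7 for the current mask.
2. Halve $\beta$.

Return the matrix $P$ of Lemma 7 for the final mask, truncated as in Algorithm 3.

*Analysis.* We claim that $\|B\|_+\le\beta$ at the start of each stage. This holds initially because $|\Omega|\le\Gamma$.

Let $M_s,B_s,A_s$, for $0\le s\le T$, be the successive matrices within one stage. The matrices $|B_s|$ decrease entry-wise, so Lemma 6 shows that every call to Screen meets the hypotheses of Lemma 3. A single application of (6) need not contract. However, its last term telescopes:
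$$T|B_T|\le\sum_{s<T}|B_{s+1}|\le\Gamma\sum_{s<T}|(G\setminus M_{s+1})\circ A_s|+\Gamma^2|B_0| .$$
By Lemma 3,
$$\|B_T\|_+\le14\kappa\ell\sigma\sqrt t+\kappa^2\beta/T\le\beta/2,$$
which proves the claim.

There are at most $C\ell$ stages. Hence all masks have degree at most $m=C\ell^4t$, and $C\ell^4$ batches suffice. The hypothesis of Lemma 7 follows from $n\ge C\ell^{11}t$.

At termination, $\beta\le C\ell\sqrt{t/n_0}$. Lemmas 6 and 7 bound the risk by $C\beta^2+Cm\ell/n_0\le C\ell^9t/n$. The failure events add at most $C/n$. ∎

## S:4 Lower Bounds in Theorems 1 and 2

### S:4.1 Reduction

Setting all individual parts to zero gives a single model with weight matrix $W_S$ and $N=nK$ samples. Setting $\Omega_S=0$ and all tasks but the $i$th to $I$ gives a single model with $W_I^{(i)}$ and $N=n$. So it suffices to prove the bound $c\ell^{-4}\min(1,t/N)$ for one model and one $W$. Here $t=\Psi(W)$. In Section S:5 we use the same construction with $t=\Phi(W)$.

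All our instances have the form $I-A$ with $\|A\|_+\le1/2$. They satisfy (Dom) and the eigenvalue bounds.

The two-point argument for $I$ and $I-e_1e_1^\top/(2\sqrt N)$ gives the bound $c/N$, both for real samples and for ideal proxies. This settles the case $t\le\ell^2$.

Otherwise $t$ is attained by an $(a,b)$-core of some $H_d$ with $d\ge\ell$. We may assume $a\le b$. Replacing $a$ by $\min(a,b)$ does not change either minimum in (1), because $d\sqrt b\ge\min(b,d^2)$.

**Lemma 8.** *There are disjoint nonempty sets $J,R$, positive integers $L,L'$, and lists $O_j\subset R$ of $H_d$-neighbors of each $j\in J$, with the following properties. Every list has size $L$, every $k\in R$ lies in at most $L'$ lists, and*
$$L\ge\frac a{16\ell},\qquad L'\ge\max(b,L),\qquad|J|L\ge\frac{L'|R|}{256\ell^2}.$$

*Proof.* View the core as a bipartite graph with $e$ edges on disjoint copies of its two sets. Divide its sides into classes $J_u$ and $R_v$, consisting of the nodes with degrees in $(2^{u-1},2^u]$ and $(2^{v-1},2^v]$. Each side has at most $\ell$ classes.

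The sum of $2^u|J_u|+2^v|R_v|$ over all pairs of nonempty classes is at most $4\ell e$. So some pair spans at least $(2^u|J_u|+2^v|R_v|)/(4\ell)$ edges.

Toss a fair coin for every node of $[p]$, and keep the heads in $J_u$ and the tails in $R_v$. In expectation this keeps a quarter of the edges and half of each side. Hence some outcome gives disjoint sets $J,R$ spanning $e'>0$ edges, with
$$e'\ge\frac{2^u|J|+2^v|R|}{8\ell}.$$

Exchange the sides if necessary, so that the degree bound on $J$ is $L_1=\min(2^u,2^v)\ge a$ and the bound on $R$ is $L'=\max(2^u,2^v)\ge b$. Nodes of $J$ with degree below $L_1/(16\ell)$ carry at most $e'/2$ edges. So at least $e'/(2L_1)\ge L'|R|/(16\ell L_1)$ nodes have degree at least $L=\lceil L_1/(16\ell)\rceil$. Keep these nodes, and keep $L$ neighbors of each. ∎

### S:4.2 A Random Admissible Graph

Put $m=\min(\lceil\sqrt L\rceil,\lceil\sqrt t\rceil)$ in the $\Psi$ case, and $m=\min(L,\lceil\sqrt t\rceil)$ in the $\Phi$ case. With $c_0=1/200$, define
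$$\mu=\min\Big\{\frac{mL'}L,\frac d8,\frac tm\Big\},\qquad\pi=\frac{\mu L}{mL'},\qquad\bar d=\max(\ell,\lceil8\mu\rceil),\qquad\theta^2=c_0\min\Big\{\frac1N,\frac1{\ell t}\Big\}.$$
Then $m\le\min(L,d)$, $\pi\le1$, $\bar d\le d$, $m^2\le4t$ and $m\bar d\le12\ell t$.

For each possible value of $m$, Lemma 8 and (1) give $m^2L'/L\ge t$ and $md\ge t/(16\ell)$. So $m\mu\ge t/(128\ell)$, and
$$\frac{|J|}{|R|}\,\pi m^2\theta^2\ge\frac{m\mu\theta^2}{256\ell^2}\ge c\ell^{-4}\min(1,t/N).\tag{8}$$

Independently for each $j\in J$, draw two independent objects:

- a value $x_j$, equal to $1$ or $-1$ with probability $\pi/2$ each, and to $0$ otherwise;
- the indicator vector $\xi_j$ of a uniform $m$-subset of $O_j$.

Set $A_{jk}=A_{kj}=\theta x_j\xi_{jk}$ for $j\in J$ and $k\in R$, set all other entries to zero, and let $\Omega=I-A$.

Let $\mathcal E$ be the event that all nodes of $R$ have degree at most $\bar d$. On $\mathcal E$ the graph is admissible, and $\|A\|_+^2\le\theta^2m\bar d\le1/4$.

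Let $\mathcal E_j\subset\mathcal E$ be the event that the rows other than $j$ give every node of $R$ degree less than $\bar d$. It is independent of $(x_j,\xi_j)$. Each such degree is a sum of independent indicators with mean at most $\mu\le\bar d/8$. By Chernoff's bound, $\mathbb P(\mathcal E_j)\ge1-p2^{-\bar d}\ge3/4$.

### S:4.3 The Signs Cannot Be Learned

Consider the $\Psi$ case, in which $m^2\le4L$. Fix $j$, and condition on the other rows, with $\mathcal E_j$ holding. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the laws of the data when $x_j=0,1,-1$, averaged over $\xi_j$.

Let $B$ be the $J\times R$ block of $A$ with row $j$ set to zero. Under $\mathbb P_0$, the coordinates in $R$ have covariance $Q=(I-B^\top B)^{-1}$. The signs cancel in $B^\top B$, so this matrix is nonnegative with row sums at most $\theta^2m\bar d\le1/4$. Thus $Q$ is nonnegative with row sums at most $2$.

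For independent copies $\xi,\xi'$ of $\xi_j$, put
$$u=\theta^2\xi^\top Q\xi,\qquad u'=\theta^2\xi'^\top Q\xi',\qquad z=\theta^2\xi^\top Q\xi' .$$
All three lie in $[0,2m\theta^2]$, so $u+u'+2z\le1/2$. Gaussian integration and the Schur complement at coordinate $j$ give
$$1+\chi^2(\mathbb P_\pm,\mathbb P_0)=\mathbb E\Big[\frac{(1-u)(1-u')}{1-u-u'-2z}\Big]^{N/2}\le\mathbb E\exp(Nuu'+2Nz).$$

Here $Nuu'\le4(N\theta^2)(m^2\theta^2)\le16c_0^2$. Also $2Nz\le y^\top\xi'$, where $y=2c_0Q\xi$ has entries in $[0,4c_0]$ and sum at most $4c_0m$.

The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). Therefore
$$\mathbb E_{\xi'}e^{y^\top\xi'}\le\Big(\frac1L\sum_{k\in O_j}e^{y_k}\Big)^m\le e^{8c_0m^2/L}\le e^{32c_0}.$$
It follows that $\chi^2(\mathbb P_\pm,\mathbb P_0)\le1/4$, and so $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

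For any estimator, put $\hat y_j=-(\hat\Omega\mathbf 1_R)_j$. Then
$$|R|\,\|\hat\Omega-\Omega\|^2\ge\sum_{j\in J}(\hat y_j-x_j\theta m)^2 .$$
Given $\mathcal E_j$ and $x_j\ne0$, the total variation bound shows that the $j$th term has mean at least $\theta^2m^2/2$. Hence the risk is at least
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat\Omega-\Omega\|^2\big]\ge\frac38\cdot\frac{|J|}{|R|}\,\pi m^2\theta^2 .$$
Now apply (8). ∎

## S:5 Proof of Theorem 3

### S:5.1 Lower Bound

Use Sections S:4.1 and S:4.2 with $t=\Phi(W)$. Let an entry-wise estimator have finite risk $\rho$, and write $\mathbb E_0$ for expectation at $\Omega=I$.

Call a listed pair $(j,k)$ *noisy* if $\mathbb E_0\hat\Omega_{jk}^2>\theta^2/4$, and *quiet* otherwise. The spectral norm dominates every column norm, so each column has at most $4\rho/\theta^2$ noisy pairs. If at least half of the listed pairs are noisy, Lemma 8 gives
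$$\rho\ge\frac{\theta^2|J|L}{8|R|}\ge\frac{c\,\theta^2t}{\ell^2},$$
which suffices.

Otherwise let $\phi_j$ be the fraction of quiet pairs in list $j$. Then $\sum_j\phi_j^2\ge|J|/4$. Let $G$ be the graph of $A$ with its noisy pairs deleted, and put $\Omega=I-\theta G$. On $\mathcal E$ this model belongs to the class.

Off $G$, the input to $f_{jk}$ has the same law as at $I$. On $G$, the two laws have $\chi^2$ divergence $e^{N\theta^2}-1\le1$. By Cauchy–Schwarz, the mean of a quiet entry therefore moves by at most $\theta/2$. So the $J\times R$ block of
$$(\mathbb E_\Omega\hat\Omega-\Omega)-(\mathbb E_0\hat\Omega-I)$$
vanishes off $G$ and is at least $\theta/2$ on $G$. Its norm is at most $2\sqrt\rho$. Applying it to $\mathbf 1_R$ gives, on $\mathcal E$,
$$16\rho\,|R|\ge\theta^2\sum_{j\in J}\deg_G(j)^2 .$$
Finally, $\mathbb E[\mathbf 1_{\mathcal E_j}\deg_G(j)^2]\ge\frac34\pi m^2\phi_j^2$. Taking expectations and using (8) completes the proof. ∎

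### S:5.2 Entry-wise Upper Bound

For a weight matrix $W$, put $t=\Phi(W)+1$. Let $F(W)$ be the diagonal together with the graphs $F_d$ from the second part of Lemma 1, over all levels with $d^2>t$. Then $\deg F(W)\le\ell t$.

For an admissible $G$, a level with $d^2\le t$ contributes at most $2d$ to $\|G\setminus F(W)\|$. By (3), any other level contributes at most $2\sqrt{2d\cdot t/d}$. So
$$\|G\setminus F(W)\|\le3\ell\sqrt t.\tag{9}$$

We estimate task 1. Write $F_S,F_i$ for these masks, and $G_S,G_i$ for the true shared and individual graphs. Let $M_0$ be $F_1$ together with the positions lying in more than $K/2$ of the $F_i$. Then $\deg M_0\le3\max_i\deg F_i$.

Off $M_0$, let $w^{(i)}_{jk}$ be uniform on $\{i:(j,k)\notin F_i\}$. With $\lambda=C\sqrt{\ell/n}$, put
$$\bar Y=Y^{(1)}+\sum_iw^{(i)}\circ\operatorname{clip}_{[-2\lambda,2\lambda]}(Y^{(i)}-Y^{(1)}).$$
Return $Y^{(1)}$ on $M_0$, return $\bar Y$ on $F_S\setminus M_0$, and return $\bar Y$ soft-thresholded at $\lambda/\sqrt K$ elsewhere. This rule is entry-wise.

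Let $Z^{(i)}=Y^{(i)}-\Omega^{(i)}$ and $\bar Z=\sum_iw^{(i)}\circ Z^{(i)}$. The entries of $\bar Z$ have variance at most $2/(nK)$. With probability at least $1-2^{-10\ell}$, all entries of the $Z^{(i)}$ are at most $\lambda$ and all entries of $\bar Z$ are at most $\lambda/\sqrt K$ in absolute value. On this event, off $M_0$,
$$\bar Y=\Omega^{(1)}+\bar Z+E,\qquad|E|\le4\lambda\Big((G_1\setminus F_1)+\frac2K\sum_i(G_i\setminus F_i)\Big).$$

Soft-thresholding is 1-Lipschitz. So the error equals $M_0\circ Z^{(1)}+(F_S\setminus M_0)\circ\bar Z$, plus a matrix whose absolute value is at most
$$|E|+\frac{2\lambda}{\sqrt K}\big((G_S\setminus F_S)+(G_1\setminus F_1)\big).$$
By Lemma 2(ii) and (9), this event contributes at most
$$C\ell^3\Big(\frac{\Phi(W_S)}{nK}+\max_i\frac{\Phi(W_I^{(i)})}{n}\Big)$$
to the risk.

Every output entry is at most $|Y^{(1)}_{jk}|+2\lambda$ in absolute value. By Cauchy–Schwarz, the complementary event contributes at most $C/n$. When $r_\Phi=1$, use the constant estimator $I$ instead. ∎

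### S:5.3 PEEK on Ideal Proxies

Let $s=\lceil C\ell^3\rceil$. For each task, draw independent symmetric Gaussian matrices $Z_1,\dots,Z_s$ with entry variance $s/n$, and let $\bar Z$ be their mean. The matrices $Y^{(i)}+Z_r-\bar Z$, for $r\le s$, are independent unbiased $\nu$-views of $\Omega^{(i)}$, with $\nu^2=2s/n$.

Use them in steps 2–5 of Algorithm 3. The analysis of Section S:2 applies, with Lemma 2(ii) in place of Lemma 2(i). The condition on $n$ was needed only to construct the views, so it can be dropped. ∎
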